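# Pipelining the Matrix Exponential: A Width-Independent Positive SDP Solver with Õ(1/ε) Depth and Nearly-Linear Work

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the parallel depth of nearly-linear-work algorithms for packing and covering semidefinite programs (positive SDPs). The solver of Allen-Zhu, Lee and Orecchia has depth $\widetilde O(\varepsilon^{-4})$, which later work and known polynomial approximations reduce to $\widetilde O(\varepsilon^{-5/2})$. Every iteration of these solvers waits for a matrix polynomial of degree at least $\varepsilon^{-1/2}$. Even $1/\varepsilon$ such iterations would therefore take depth $\varepsilon^{-3/2}$.

We give a randomized width-independent solver whose *total* depth is $\widetilde O(1/\varepsilon)$ and whose work is $\widetilde O(N/\varepsilon^{5/2})$, where $N$ is the input size. The depth matches the best bound known for positive linear programs. The solver keeps a product of short complex exponentials, so that the vectors needed by future iterations can be prepared during the current one. The analysis rests on a remainder term for the multivariate Golden–Thompson inequality. We also show that depth $\widetilde O(\varepsilon^{-1+c})$ for some $c>0$, even for linear programs, would give a polynomial parallel speedup for arbitrary Boolean circuits.

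## 1 Introduction

Positive SDPs can be solved to relative accuracy $\varepsilon$ with nearly-linear work and polylogarithmic depth, whatever the magnitudes of their coefficients. Solvers with this last property are called *width-independent*. This paper determines how small the dependence of the depth on $\varepsilon$ can be made, under a complexity assumption.

**Positive SDP.** The input is a list of nonzero real $m\times m$ PSD matrices $A_1,\dots,A_n$. Writing $\mathcal A(x)=\sum_i x_iA_i$, the two programs are

$$\text{Packing SDP:}\quad \max_{x\ge0}\{\mathbb 1^Tx:\ \mathcal A(x)\preceq I\},\tag{1.1}$$

$$\text{Covering SDP:}\quad \min_{Y\succeq0}\{\operatorname{Tr}Y:\ A_i\bullet Y\ge1\ \ \forall i\}.\tag{1.2}$$

They have a common value $\mathsf{OPT}$. We scale the input so that $\min_i\operatorname{Tr}A_i=1$. Then some coordinate vector is feasible for (1.1) and $I$ is feasible for (1.2), so $1\le\mathsf{OPT}\le m$.

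The matrices may be given entrywise, or as $A_i=Q_iQ_i^T$ with at most $m$ columns in each $Q_i$. Let $N\ge\max\{m,n\}$ bound the number of nonzeros in the input. Arithmetic operations, scalar exponentials and Gaussian draws have unit cost, and $\widetilde O$ hides powers of $\log(nm/\varepsilon)$.

**History.** Luby and Nisan [11] gave the first width-independent parallel solver for positive LPs. The dependence on $\varepsilon$ later fell to $\varepsilon^{-2}$ [13]. Diakonikolas and Kornowski [5] recently reached $\varepsilon^{-1}$, and they report independent concurrent work for packing LPs.

Jain and Yao [8] gave the first such solver for SDPs. Allen-Zhu, Lee and Orecchia [1] and Peng, Tangwongsan and Zhang [16] obtained nearly-linear work with $\widetilde O(\varepsilon^{-3})$ iterations, each of depth $\widetilde O(1/\varepsilon)$. A bound of $\widetilde O(\varepsilon^{-2})$ iterations is announced in [1], and also follows from the Schatten packing solver of Jambulapati, Li and Tian [9]. For additive error and width $\rho$, Carmon, Duchi, Sidford and Tian [3], following Allen-Zhu and Li [2], use $\widetilde O((\rho/\varepsilon)^{5/2})$ matrix-vector products, performed one after another.

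| Problem | Paper | Total depth | Total work |
|---|---|---|---|
| LP | [13] | $\varepsilon^{-2}$ | $N\varepsilon^{-2}$ |
| LP | [5] | $\varepsilon^{-1}$ | $N\varepsilon^{-1}$ |
| SDP | [1, 16] | $\varepsilon^{-4}$ | $N\varepsilon^{-6}$ |
| SDP | [9] | $\varepsilon^{-3}$ | $N\varepsilon^{-5}$ |
| SDP | [9] with the polynomials of [17] | $\varepsilon^{-5/2}$ | $N\varepsilon^{-9/2}$ |
| SDP | **this paper** | $\varepsilon^{-1}$ | $N\varepsilon^{-5/2}$ |

Table 1: Width-independent solvers with nearly-linear work, ignoring logarithmic factors.

**This Paper.** Theorem 3.2 improves the dependence on $\varepsilon$ in both bounds of the main theorem of [1]. The number of iterations becomes $\widetilde O(1/\varepsilon)$. The amortized depth of an iteration becomes polylogarithmic, although the algorithm only multiplies the input by blocks of vectors. Our logarithmic factors are larger than those of [1], and we have not optimized them.

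Because there are so few block products, large dense instances can be solved with work $\widetilde O(N/\varepsilon^{1+\eta})$ for any fixed $\eta>0$ (Corollary 3.3).

Section 8 shows that the exponent of the depth is conditionally optimal. The lower bound of [5] concerns deterministic algorithms with matrix-vector access. Ours allows randomization, full access to the input and quasi-polynomial work.

**Our Techniques.** Solvers in this area maintain a weight matrix such as $e^\Psi$, and estimate the numbers $A_i\bullet e^\Psi$ from random vectors $e^{\Psi/2}g$.

*The obstacle.* The spectrum of $\Psi$ has length about $1/\varepsilon$, so these vectors need polynomials of degree about $D\approx\varepsilon^{-1/2}$ [17]. When $\Psi$ changes to $\Psi+H$, the computation starts again, since $H$ and $\Psi$ do not commute.

*The pipeline.* We instead update a vector by $v\leftarrow e^{(1+\mathrm it)H/2}v$, a complex version of Oja's rule [15], for about $D$ values of $t$. This takes polylogarithmic depth. An inequality of Sutter, Berta and Tomamichel [18] shows that the resulting mixture over $t$ still has trace at least $\operatorname{Tr}e^\Psi$. About once every $D$ iterations we reset the mixture to $e^\Psi$, at depth $D$.

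Sampling from the mixture can have $D$ times the variance of sampling from $e^\Psi$. Our main observation is that the excess variance is controlled by the *slack* in the inequality of [18]. This slack is also the amount by which a reset lowers our potential. Resets at random times therefore pay for the excess variance.

*The iteration count.* We take implicit steps, computed by fixed-point iteration as in Nemirovski's prox-method [14]. We use a resolvent to look ahead, which makes the fixed-point map contract however large the gradients are. A trace-exponential penalty with a truncated gradient, in the manner of [1], keeps the iterates bounded.

### 1.1 Roadmap

Section 2 contains the matrix inequalities. Sections 3 and 4 give the algorithm and its potential. Sections 5 and 6 prove convergence, Section 7 bounds the depth and work, and Section 8 proves the lower bound.

## 2 A False and Some True Inequalities for Matrix Products

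We write $A\bullet B=\operatorname{Tr}(AB)$, and $\|\cdot\|_F$ for the Frobenius norm. Given Hermitian $m\times m$ matrices $H_0,\dots,H_q$, put

$$\Psi=H_0+\dots+H_q,\qquad Z(\zeta)=e^{\zeta H_q/2}\cdots e^{\zeta H_0/2}.$$

**A False Inequality.** For two factors, $\operatorname{Tr}e^\Psi\le\|Z(1)\|_F^2$ is the Golden–Thompson inequality. It fails for three factors. Sutter, Berta and Tomamichel [18] proved that it becomes true if $\|Z(1+\mathrm it)\|_F^2$ is averaged against the probability density

$$\beta(t)=\frac{\pi}{4\cosh^2(\pi t/2)}.$$

**A Remainder Term.** We need to know what small slack in their inequality implies. The proof below adapts their interpolation argument.

**Lemma 2.1.**
$$\int\beta(t)\,\big\|Z(1+\mathrm it)-e^{(1+\mathrm it)\Psi/2}\big\|_F^2\,dt\ \le\ \int\beta(t)\,\|Z(1+\mathrm it)\|_F^2\,dt-\operatorname{Tr}e^\Psi.$$

*Proof.* Let $f$ be entire and bounded on $0\le\operatorname{Re}\zeta\le1$. Put $u=\operatorname{Re}f$, and suppose $u(\mathrm it)\le u(0)$ for all real $t$. For $\theta\in(0,1)$, the Poisson formula for the strip is

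$$u(\theta)=\int\frac{\sin(\pi\theta)\,u(\mathrm it)}{2(\cosh\pi t-\cos\pi\theta)}\,dt+\int\frac{\sin(\pi\theta)\,u(1+\mathrm it)}{2(\cosh\pi t+\cos\pi\theta)}\,dt.$$

The first kernel has mass $1-\theta$, so the first integral is at most $(1-\theta)u(0)$. Subtracting this, dividing by $\theta$ and letting $\theta\to0$ gives

$$\int\beta(t)\operatorname{Re}f(1+\mathrm it)\,dt\ \ge\ \operatorname{Re}\big(f(0)+f'(0)\big).\tag{2.1}$$

Now let $h(\zeta)=\operatorname{Tr}\big(Z(\zeta)e^{(2-\zeta)\Psi/2}\big)$, which is bounded on the strip. We have $h(0)=\operatorname{Tr}e^\Psi$ and $h'(0)=0$. Also $h(\mathrm it)=\operatorname{Tr}(Ue^\Psi)$ for a unitary $U$, so $|h(\mathrm it)|\le h(0)$. Thus (2.1) applies to $h$. The lemma follows because the squared norm on its left side equals $\|Z(1+\mathrm it)\|_F^2-2\operatorname{Re}h(1+\mathrm it)+\operatorname{Tr}e^\Psi$. □

The algorithm uses a version with finitely many $t$. Fix $\varepsilon\in(0,1/10]$ and a sufficiently large absolute constant $C$, and set

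$$L=\lceil C\log(nm/\varepsilon)\rceil,\qquad\delta=e^{-L},\qquad D=L\lceil\varepsilon^{-1/2}\rceil.$$

By the choice of $C$, each fixed polynomial in $n,m,1/\varepsilon,L$ that occurs below is at most $e^{L/10}$. For integers $|j|\le2LD$, let $\zeta_j=1+\mathrm ij/D$, and let $p_j\propto\beta(j/D)$ be weights summing to one.

**Lemma 2.2.** *The weights satisfy $e^{-O(L)}\le p_j\le1/D$. Suppose that $\sum_l\lambda_{\max}(H_l)\le2D$ and $Y_j\succeq Z(\zeta_j)Z(\zeta_j)^*$ for all $j$. Define*

$$Y=\sum_jp_jY_j,\qquad\Gamma=\operatorname{Tr}Y-(1-4\delta)\operatorname{Tr}e^\Psi+14m\delta.\tag{2.2}$$

*Then there is $G\succeq0$ with $\operatorname{Tr}G\le\Gamma$ such that $p_jY_j\preceq\frac2De^\Psi+2G$ for every $j$. In particular, $\Gamma\ge0$.*

The proof is in Appendix A.

## 3 Our Algorithm

The remaining parameters are

$$K=2L,\qquad\alpha=\frac1{20K},\qquad r=9D,\qquad T=\Big\lceil\frac{3L}{\alpha\varepsilon}\Big\rceil.$$

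For $w\ge0$ define

$$H(w)=\alpha(\mathcal A(w)-I),\qquad P(w)=(I-H(w))^{-1},\qquad B(w)=e^{\mathcal A(w)-LI}.$$

Let $\mathcal{CN}(\Sigma)$ denote the circular complex Gaussian distribution with covariance $\Sigma$.

**Algorithm 1** `PipelinedSDP`

1. Set $z_i\leftarrow1/(n\operatorname{Tr}A_i)$, $\ \Psi\leftarrow-LI$, and $Y_j\leftarrow e^\Psi+\delta I$ for all $j$.
2. For $k=0,\dots,T-1$:
   - **Reset.** Toss a coin with heads probability $1/D$. If it is heads, or if $D$ divides $k$, set $Y_j\leftarrow e^\Psi+\delta I$ for all $j$.
   - **Implicit step.** Let $w^0=z$. For $s=0,\dots,L$, draw independent vectors $v_{j,l}\sim\mathcal{CN}\big(P(w^s)Y_jP(w^s)\big)$ for all $j$ and all $l\in[r]$, and set
   $$\widehat Y^s=\sum_j\frac{p_j}r\sum_lv_{j,l}v_{j,l}^*,\qquad w_i^{s+1}=z_i\,e^{\alpha(1-A_i\bullet\widehat Y^s)}.$$
   Then let $x^{(k)}=w^L$ and $z^+=w^{L+1}$.
   - **Repair.** Draw $u\sim\mathcal{CN}(B(z^+))$. Set $z_i\leftarrow z_i^+e^{-16\alpha\min\{u^*A_iu,\,1\}}$ and $X^{(k)}=\widehat Y^L+16uu^*$.
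   - **Propagation.** With $H=H(x^{(k)})$, set $\Psi\leftarrow\Psi+H$ and $Y_j\leftarrow e^{\zeta_jH/2}Y_je^{\bar\zeta_jH/2}+\delta I$ for all $j$.
3. Return $x^{\rm out}=\frac1{(1+\varepsilon)T}\sum_kx^{(k)}$ and $Y^{\rm out}=\frac1{(1-\varepsilon)T}\sum_k\operatorname{Re}X^{(k)}$.

**Remark 3.1** (Passes). None of these $m\times m$ matrices is ever formed. A *pass* takes a vector $w$ and a block of $b$ vectors, and computes $\mathcal A(w)v$ or $(v^*A_iv)_{i\in[n]}$ for each $v$ in the block. It costs $O(Nb)$ work and $O(L)$ depth. Section 7 implements the algorithm with passes.

> **Theorem 3.2** (Positive SDP). *`PipelinedSDP` has an implementation that makes $O(L^4/\varepsilon)$ passes, on blocks of at most $b=O(L^5\varepsilon^{-3/2})$ vectors, and has*
> $$\text{depth }\ O(L^5/\varepsilon)\qquad\text{and}\qquad\text{work }\ O(NL^8/\varepsilon^{5/2}).$$
> *With probability at least $0.9$:*
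> - *$x^{\rm out}$ is feasible for (1.1) and $Y^{\rm out}$ is feasible for (1.2);*
> - *$\operatorname{Tr}Y^{\rm out}-\mathbb 1^Tx^{\rm out}\le100\varepsilon\,\mathsf{OPT}$, so both are $(1\pm O(\varepsilon))$-approximate solutions.*
>
> *The matrix $Y^{\rm out}$ is returned as $VV^T$, where $V$ has $O(L^6/\varepsilon^2)$ columns.*

**Corollary 3.3** (Dense Factors). *Suppose $[Q_1,\dots,Q_n]$ is an $m\times n'$ matrix with $\min\{m,n'\}\ge b^6$. For every fixed $\eta>0$, the same guarantee holds with depth $\widetilde O(1/\varepsilon)$ and work $\widetilde O(mn'/\varepsilon^{1+\eta})$.*

## 4 The Potential Function

From now on, $Y$ and $\Gamma$ are given by (2.2) for the current matrices $Y_j$ and $\Psi$.

**Definition 4.1.** Let $\Phi_k$ be the value, after $k$ iterations, of

$$\Phi=\operatorname{Tr}Y+\mathbb 1^Tz+\operatorname{Tr}B(z).$$

Iteration $k$ is *safe* if $\Phi_0,\dots,\Phi_k\le e^{L/2}$.

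Initially $\mathcal A(z)\preceq I$ and $\mathbb 1^Tz\le1$, so $\Phi_0\le2$. We write $\iota$ for error terms of size $O(me^{-L/2})$, with an absolute implied constant. Note that $T\iota\le1$.

**Proposition 4.2.** *In a safe iteration, the following hold both before and after the reset line.*

(a) *$\mathcal A(z)\preceq KI$.*

(b) *If $0\le w\le e^\alpha z$, then $-\alpha I\preceq H(w)\preceq0.051I$ and $0.99I\preceq P(w)\preceq1.06I$. This applies to every $w^s$.*

(c) *The conclusion of Lemma 2.2 holds. Moreover $\operatorname{Tr}Y\le3e^{L/2}$, $\ \operatorname{Tr}e^\Psi\le\operatorname{Tr}Y+\iota$, and $\Psi\preceq LI$.*

*Proof.* Part (a) follows from $\operatorname{Tr}B(z)\le e^{L/2}$, and (b) follows from (a).

We prove (c) by induction on $k$. Before the reset line, let $H_0$ be the value of $\Psi$ at the latest reset or at initialization. Let $H_1,\dots,H_q$ be the increments since then, so $q\le D$. The propagation rule gives $Y_j\succeq Z(\zeta_j)Z(\zeta_j)^*$. By induction and (b), $\sum_l\lambda_{\max}(H_l)\le L+D\le2D$.

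Hence Lemma 2.2 applies. The bound $\Gamma\ge0$ gives $\operatorname{Tr}e^\Psi\le2e^{L/2}$, and then the stated inequalities. If a reset occurs, apply the lemma again with $q=0$. □

## 5 Convergence Analysis for One Iteration

We show that the potential rises by little more than the difference between the packing and covering values produced in an iteration. Throughout this section the iteration is safe. Each expectation is conditioned on everything before the step in question.

**Step I: The Implicit Step.** This step is charged for the change in $\operatorname{Tr}Y$ during propagation. Its excess sampling error is $\Gamma/D$.

> **Lemma 5.1** (Implicit Step). *With $H=H(x^{(k)})$,*
> $$\mathbf E\big[Y\bullet(e^H-I)+\mathbb 1^Tz^+-\mathbb 1^Tz\big]\le\alpha\,\mathbf E\big[\mathbb 1^Tx^{(k)}-(1-\varepsilon)\operatorname{Tr}\widehat Y^L\big]+\frac\Gamma D+\iota.$$

We prove this in Section 5.1.

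**Step II: The Reset.** The preceding reset pays for that error.

**Lemma 5.2** (Reset). *Let $Y^-$ be the value of $Y$ before the reset line, and let $Y,\Gamma$ be the values after it. Then $\mathbf E[\operatorname{Tr}Y-\operatorname{Tr}Y^-+\Gamma/D]\le\iota$.*

*Proof.* Let $\Gamma^-\ge0$ be the earlier value of $\Gamma$, so that $\operatorname{Tr}Y-\operatorname{Tr}Y^-=\Gamma-\Gamma^-$. A reset occurs with probability at least $1/D$, and it leaves $\Gamma=4\delta\operatorname{Tr}e^\Psi+15m\delta\le\iota$. The expectation is therefore at most $(1+\frac1D)(1-\frac1D)\Gamma^--\Gamma^-+\iota\le\iota$. □

**Step III: The Repair.** This step cancels the growth of the penalty. It also pays for the term $16uu^*$ that it adds to the covering solution. The proof is in Appendix B.

**Lemma 5.3** (Repair). *Let $z$ and $z'$ be the vectors at the start and the end of the iteration. Then*

$$\mathbf E\big[\mathbb 1^Tz'+\operatorname{Tr}B(z')\big]\le\mathbb 1^Tz^++\operatorname{Tr}B(z)-16\alpha\,\mathbf E\|u\|^2+\iota.$$

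**Combining the Steps.** Since $\zeta_j+\bar\zeta_j=2$, propagation changes $\operatorname{Tr}Y$ by exactly $Y\bullet(e^H-I)+m\delta$. Adding the three lemmas gives, for every safe iteration,

$$\mathbf E[\Phi_{k+1}-\Phi_k]\le\alpha\,\mathbf E\big[\mathbb 1^Tx^{(k)}-(1-\varepsilon)\operatorname{Tr}X^{(k)}\big]+\iota.\tag{5.1}$$

### 5.1 The Implicit Step Lemma

For nonnegative vectors, define the weighted Hellinger distance

$$d(a,c)=\Big(\sum_iz_i(\sqrt{a_i}-\sqrt{c_i})^2\Big)^{1/2}.$$

The following elementary facts are proved in Appendix B.

**Fact 5.4.** *Suppose $z>0$ and $\mathcal A(z)\preceq KI$.*

(a) *If $a_i=A_i\bullet UU^*$ and $c_i=A_i\bullet WW^*$, then $d(a,c)\le\sqrt K\,\|U-W\|_F$.*

(b) *For $y\in\mathbb R^n$, $\ \|\mathcal A(y)U\|_F^2\le K\sum_i(y_i^2/z_i)\,A_i\bullet UU^*$.*

(c) *For scalars $a,c\ge0$, $\ \sqrt a\,|e^{-\alpha a}-e^{-\alpha c}|\le2|\sqrt a-\sqrt c|$.*

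(d) *If $v\sim\mathcal{CN}(\Sigma)$, then $v^*A_iv$ has mean $A_i\bullet\Sigma$ and variance at most $(A_i\bullet\Sigma)^2$.*

*Proof of Lemma 5.1.* Write $P_s=P(w^s)$, $\ g_i^s=A_i\bullet P_sYP_s$, and $\hat g_i^s=A_i\bullet\widehat Y^s$.

*Sampling error.* Condition on the draws before step $s$, and put $a_{ij}=A_i\bullet P_sY_jP_s$. Then $\hat g_i^s$ has mean $g_i^s=\sum_jp_ja_{ij}$. By Fact 5.4(d) and Lemma 2.2,

$$\operatorname{Var}\hat g_i^s\le\frac1r\sum_jp_j^2a_{ij}^2\le\frac{g_i^s}r\max_jp_ja_{ij}\le\frac{2g_i^s}r\,A_i\bullet P_s\Big(\frac{e^\Psi}D+G\Big)P_s.$$

For $g>0$ we have $(\sqrt{\hat g}-\sqrt g)^2\le(\hat g-g)^2/g$, and coordinates with $g_i^s=0$ contribute nothing. Since $P_s\mathcal A(z)P_s\preceq1.13KI$,

$$\mathbf E\,d(\hat g^s,g^s)^2\le\sigma^2,\qquad\text{where }\ \sigma^2=\frac{3K}r\Big(\frac{\operatorname{Tr}e^\Psi}D+\Gamma\Big).\tag{5.2}$$

*Contraction.* Let $1\le s<L$ and $y=w^{s+1}-w^s$. The resolvent identity gives $P_{s+1}-P_s=\alpha P_{s+1}\mathcal A(y)P_s$. By Fact 5.4(a) and (b),

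$$d(g^{s+1},g^s)\le1.06\,\alpha\sqrt K\,\|\mathcal A(y)P_sY^{1/2}\|_F\le1.06\,\alpha K\Big(\sum_iz_ig_i^s(y_i/z_i)^2\Big)^{1/2}.$$

Here $y_i/z_i=e^\alpha(e^{-\alpha\hat g_i^s}-e^{-\alpha\hat g_i^{s-1}})$, which has absolute value at most $e^\alpha$. So Fact 5.4(c) gives

$$\sqrt{g_i^s}\,|y_i/z_i|\le e^\alpha\Big(\big|\sqrt{g_i^s}-\sqrt{\hat g_i^s}\big|+2\big|\sqrt{\hat g_i^s}-\sqrt{\hat g_i^{s-1}}\big|\Big).$$

Therefore $d(g^{s+1},g^s)\le0.06\big(d(g^s,\hat g^s)+2d(\hat g^s,\hat g^{s-1})\big)$.

Put $\Delta_s=(\mathbf E\,d(\hat g^s,\hat g^{s-1})^2)^{1/2}$. The triangle inequality and (5.2) give $\Delta_{s+1}\le2.06\,\sigma+0.12\,\Delta_s$. Also $\Delta_1^2\le\mathbf E\langle z,\hat g^0+\hat g^1\rangle\le3K\operatorname{Tr}Y$. Thus $\Delta_L\le2.35\,\sigma+0.12^{L-1}\Delta_1$, and

$$5\alpha\Delta_L^2\le60\alpha\sigma^2+\iota=\frac{\operatorname{Tr}e^\Psi}{D^2}+\frac\Gamma D+\iota.\tag{5.3}$$

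*The change in $z$.* Write $w=w^L$, $a=\hat g^{L-1}$ and $c=\hat g^L$. From $e^t\ge1+t$ we get

$$z_i\ge w_i-\alpha w_i(1-a_i),\qquad w_i\ge z_i^++\alpha z_i^+(c_i-a_i).$$

Adding these gives

$$z_i^+-z_i\le\alpha w_i(1-c_i)+\alpha(w_i-z_i^+)(c_i-a_i).$$

By Fact 5.4(c), applied in both orders,

$$(w_i-z_i^+)(c_i-a_i)=e^\alpha z_i\,|e^{-\alpha a_i}-e^{-\alpha c_i}|\,(\sqrt{a_i}+\sqrt{c_i})\,|\sqrt{a_i}-\sqrt{c_i}|\le5z_i(\sqrt{a_i}-\sqrt{c_i})^2.$$

Hence

$$\mathbf E[\mathbb 1^Tz^+-\mathbb 1^Tz]\le\alpha\,\mathbf E\big[\mathbb 1^Tw-\mathcal A(w)\bullet\widehat Y^L\big]+5\alpha\Delta_L^2.\tag{5.4}$$

*The change in $Y$.* For $t<1$ we have $e^t-1\le\frac t{1-t}\le\frac t{(1-t)^2}$, so $e^H-I\preceq P_LHP_L$. The conditional mean of $\widehat Y^L$ given $w$ is $P_LYP_L$. Hence

$$\mathbf E\big[Y\bullet(e^H-I)\big]\le\alpha\,\mathbf E\big[\mathcal A(w)\bullet\widehat Y^L-\operatorname{Tr}\widehat Y^L\big].\tag{5.5}$$

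Add (5.4) and (5.5), so that the bilinear terms cancel, and apply (5.3). It remains to bound $\operatorname{Tr}e^\Psi/D^2$. We have $D^{-2}\le\varepsilon/L^2\le\alpha\varepsilon/2$, and Proposition 4.2 gives $\operatorname{Tr}e^\Psi\le2\,\mathbf E\operatorname{Tr}\widehat Y^L+\iota$. This term is therefore at most $\alpha\varepsilon\,\mathbf E\operatorname{Tr}\widehat Y^L+\iota$. □

## 6 Convergence Analysis for Packing and Covering SDP

Let $\mathcal E$ be the event that $\Phi_k\le e^{L/2}$ for all $k\le T$. On $\mathcal E$ let $\kappa=T$, and otherwise let $\kappa$ be the first index at which this bound fails. Put

$$\bar x=\frac1T\sum_{k<\kappa}x^{(k)},\qquad\bar X=\frac1T\sum_{k<\kappa}X^{(k)}.$$

The event $k<\kappa$ is determined before iteration $k$, and it implies that the iteration is safe. Summing (5.1) therefore gives

$$\mathbf E\,\Phi_\kappa+\alpha T(1-\varepsilon)\,\mathbf E\operatorname{Tr}\bar X\le3+\alpha T\,\mathbf E\,\mathbb 1^T\bar x.\tag{6.1}$$

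**Lemma 6.1** (Packing Feasibility). *We always have $\mathcal A(\bar x)\preceq(1+\varepsilon)I$. Moreover, $\Pr[\mathcal E]\ge1-\varepsilon/100$.*

*Proof.* Iteration $\kappa-1$ is safe, so at its end

$$\Psi=-LI+\alpha T\mathcal A(\bar x)-\alpha\kappa I\preceq(L+1)I.$$

The first claim follows from $\alpha T\ge3L/\varepsilon$. In particular, $\mathbb 1^T\bar x\le(1+\varepsilon)\mathsf{OPT}\le2m$. By (6.1) and Markov's inequality, $\Pr[\mathcal E^c]\le(3+2\alpha Tm)e^{-L/2}\le\varepsilon/100$. □

**Lemma 6.2** (Covering Feasibility). *On $\mathcal E$ we have $A_i\bullet\bar X\ge1-\varepsilon$ for all $i$.*

*Proof.* Iteration $k$ multiplies $z_i$ by at least $e^{\alpha(1-A_i\bullet X^{(k)})}$. The quantity $z_i\operatorname{Tr}A_i$ starts at $1/n$. It ends at most $Km$, because $\Phi_T\le e^{L/2}$ implies $\mathcal A(z)\preceq KI$. Thus $\alpha T(1-A_i\bullet\bar X)\le\log(Kmn)\le L$. □

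> **Corollary 6.3.** *With probability at least $0.94$, both outputs of Algorithm 1 are feasible, and their values differ by at most $100\varepsilon\,\mathsf{OPT}$.*

*Proof.* Taking the real part of $\bar X$ preserves positive semidefiniteness, the trace, and each $A_i\bullet\bar X$. So both outputs are feasible on $\mathcal E$. Their difference in value is then nonnegative, and it equals

$$\mathsf{gap}=\frac{(1-\varepsilon)\operatorname{Tr}\bar X-\mathbb 1^T\bar x}{(1-\varepsilon)^2}+\Big(\frac1{(1-\varepsilon)^2}-\frac1{1+\varepsilon}\Big)\mathbb 1^T\bar x.$$

The second term is at most $3.75\,\varepsilon\,\mathsf{OPT}$. For the first term, (6.1) and Lemma 6.1 give

$$\mathbf E\Big[\mathbf 1_{\mathcal E}\big((1-\varepsilon)\operatorname{Tr}\bar X-\mathbb 1^T\bar x\big)\Big]\le\frac3{\alpha T}+\Pr[\mathcal E^c](1+\varepsilon)\mathsf{OPT}\le\varepsilon\,\mathsf{OPT}.$$

Hence $\mathbf E[\mathbf 1_{\mathcal E}\,\mathsf{gap}]\le5\varepsilon\,\mathsf{OPT}$, and Markov's inequality finishes the proof. □

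## 7 Depth and Work Analysis

We use the following approximation result.

**Proposition 7.1** ([17, Theorem 4.1]). *For $a>0$ and $\eta\in(0,1/2)$, there is an explicit polynomial of degree $O\big(\sqrt{\max\{a,\log(1/\eta)\}\log(1/\eta)}\big)$ that is within $\eta$ of $e^{-t}$ on $[0,a]$.*

*Proof of Theorem 3.2.* **The pipeline.** Toss all the reset coins in advance. The expected number of resets is at most $3T/D$. We abort if there are more than $300T/D$, which has probability at most $0.01$.

At a reset, we create *all* the vectors $v_{j,l}$ that will be needed before the next reset. Each vector passes through the following stages, where every $g,g'$ is a fresh sample from $\mathcal{CN}(I)$ used for that vector alone.

1. It is created as $v=e^{\Psi/2}g+\sqrt\delta\,g'$.
2. At each propagation while it waits, it becomes $e^{\zeta_jH/2}v+\sqrt\delta\,g$.
3. When its turn comes, it is multiplied by $P(w^s)$ and used once.

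The repair vector is $u=B(z^+)^{1/2}g$.

A vector has no influence on the algorithm until it is used. Condition on the coins and on the vectors used earlier. The matrices applied to the next vector are then fixed, and its own Gaussians are still independent and standard. So it has exactly the conditional distribution that Algorithm 1 prescribes.

**Polynomial approximation.** We store $\Psi$ as $\mathcal A(y)-cI$, through the vector $y$ and the scalar $c$. In a safe iteration its spectrum lies in $[-L-\alpha T,L]$, an interval of length $O(L/\varepsilon)$. For any constant $C'$, spectral-norm error $e^{-C'L}$ is achieved by:

- a polynomial of degree $O(D)$ for $e^{\Psi/2}$, by Proposition 7.1;
- Taylor polynomials of degree $O(L)$ for $e^{\zeta_jH/2}$ and $B(z^+)^{1/2}$, whose exponents have norm $O(L)$;
- a Neumann series of degree $O(L)$ for $P(w^s)$.

We must check that these errors do not grow along the pipeline. Write $\Sigma\approx_\gamma\Sigma'$ if $e^{-\gamma}\Sigma'\preceq\Sigma\preceq e^\gamma\Sigma'$, and take $\gamma=e^{-2L}$.

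In a safe iteration, $\delta I\preceq Y_j\preceq e^{O(L)}I$, because $p_j\ge e^{-O(L)}$. Every prescribed covariance is at least $\delta I/2$. Choose $C'$ so that each approximate stage, applied to the exact input covariance, errs by at most $\gamma\delta/4$ in spectral norm. Its output is then $\approx_\gamma$ the exact output.

Every map $\Sigma\mapsto E\Sigma E^*+cI$ with $c\ge0$ preserves each relation $\approx_{\gamma'}$. So the relative errors only add up, and the covariance of a used vector is $\approx_{(D+2)\gamma}$ the prescribed one. By Pinsker's inequality, the two Gaussians are at total variation distance $O(D\gamma\sqrt m)$.

Fewer than $e^{L/10}$ vectors are used in all. We can therefore couple the implementation with Algorithm 1 so that they agree in all safe iterations, except with probability $0.01$. Together with Corollary 6.3, this gives success probability at least $0.9$.

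**Counting.** A reset takes $O(D)$ passes, so all resets together take $O(T)$. The rest of an iteration takes $O(L^2)$ passes, since all waiting vectors are propagated together. The total is $O(TL^2)=O(L^4/\varepsilon)$ passes, which gives depth $O(L^5/\varepsilon)$.

An iteration uses $O(L\cdot LD\cdot r)=O(L^2D^2)$ vectors. Hence $O(L^2D^3)=O(L^5\varepsilon^{-3/2})$ vectors wait at any time, and $O(L^6/\varepsilon^2)$ are used in all. Each takes part in $O(DL)$ passes, so the work is $O(NL^8\varepsilon^{-5/2})$. The columns of $V$ are the scaled real and imaginary parts of the vectors appearing in the $X^{(k)}$. □

*Proof of Corollary 3.3.* Coppersmith [4] showed that for every fixed $\eta'>0$, a $b^6\times b^6$ matrix can be multiplied by a $b^6\times b$ matrix in $O(b^{12+\eta'})$ operations. This can be done by a recursive bilinear algorithm, in depth $O(\log b)$. Cut $[Q_1,\dots,Q_n]$ into $b^6\times b^6$ tiles. A pass then costs $O(mn'b^{\eta'})$, and the other work per pass is $O((m+n')b)=O(mn')$. Take $\eta'=2\eta/3$. □

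## 8 A Conditional Lower Bound on the Depth

Solving positive LPs exactly is P-complete [20]. We show that accuracy $\varepsilon$ already suffices to simulate circuits of depth nearly $1/\varepsilon$.

The construction combines the sum-check arithmetization [12] of layered circuits, due to Goldwasser, Kalai and Rothblum [7], with conflict constraints in the style of [6]. Kalai, Raz and Regev [10] earlier derived hardness of linear programming from proof systems. Notation in this section is local, and all circuits have fan-in two.

> **Theorem 8.1.** *Fix a Boolean circuit of size $S$ and depth $H$. Its input can be mapped to a packing LP with $0/1$ coefficients by a circuit of size $2^{O(\log^2S)}$ and depth $\operatorname{polylog}S$. For some $\varepsilon=\Theta(1/(H\log S))$, comparing any $(1\pm\varepsilon)$-estimate of $\mathsf{OPT}$ with a fixed threshold gives the output of the original circuit.*

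*Proof.* **Polynomials.** Adding copy gates, arrange the circuit in layers $0,\dots,H$, each indexed by $\{0,1\}^\ell$ with $\ell=\Theta(\log S)$. Put $R=H(2\ell+1)+1$. Let $\mathbb F$ be a prime field whose size $q$ lies between $10\ell(R+1)+2$ and twice that number.

Let $V_i:\mathbb F^\ell\to\mathbb F$ be the multilinear extension of the values in layer $i$. Every gate is a multilinear polynomial in its two inputs. So there are multilinear polynomials $c_{i,a,b}$, independent of the circuit's input, such that

$$V_i(z)=\sum_{x,y\in\{0,1\}^\ell}\ \sum_{a,b\in\{0,1\}}c_{i,a,b}(z,x,y)\,V_{i-1}(x)^aV_{i-1}(y)^b.$$

Start from $f_0(z,x,y)=V_0(z)$. For each layer, first form the inner sum, and then sum out the $2\ell$ variables of $(x,y)$ one at a time. Finish with the constant polynomial equal to the output bit.

This gives polynomials $f_0,\dots,f_R$ on $\mathbb F^{3\ell}$, each of total degree at most $5\ell$. For every $t\ge1$ and every point $\xi$,

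$$f_t(\xi)=\varphi_{t,\xi}\big(f_{t-1}(\xi'),f_{t-1}(\xi'')\big),$$

where the points $\xi',\xi''$ and the function $\varphi_{t,\xi}$ do not depend on the input.

**The program.** There is a *group* $(t,\xi,u)$ for each $0\le t\le R$ and $\xi,u\in\mathbb F^{3\ell}$. Each group has a set of *labels*, and each label has a *value* in $\mathbb F$.

- For $t=0$ there is a single label, of value $f_0(\xi)$.
- For $t\ge1$ the labels are the univariate polynomials $g$ of degree at most $10\ell$. The value of $g$ is $\varphi_{t,\xi}(g(0),g(1))$.
- For $t=R$ we keep only the labels of value $1$.

For $t\ge1$, associate with the group the curve $\gamma(s)=(1-s)\xi'+s\xi''+s(1-s)u$. Call $f_{t-1}\circ\gamma$ its *true* label; this label has value $f_t(\xi)$. The labels at $t=0$ also count as true.

The LP gives each label of each group a nonnegative mass, and maximizes the total mass. Each group has mass at most $1$. In addition, for each group $(t,\xi,u)$ with $t\ge1$, and all $s\in\mathbb F\setminus\{0,1\}$, $u'\in\mathbb F^{3\ell}$ and $a\in\mathbb F$, we require

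$$\big[\text{mass of value }a\text{ in }(t-1,\gamma(s),u')\big]+\big[\text{mass of labels with }g(s)\ne a\text{ in }(t,\xi,u)\big]\le1.\tag{8.1}$$

The LP has size $q^{O(\ell)}=2^{O(\log^2S)}$. Only the values $f_0(\xi)$ depend on the input. They are linear forms in its bits, so they can be computed in depth $\operatorname{polylog}S$.

**The gap.** If the output is $1$, then unit mass on every true label is feasible. Hence $\mathsf{OPT}=(R+1)q^{6\ell}$.

Suppose the output is $0$, and take any feasible solution. Averaging over the groups at level $t$, let $\mu_t$ be the total mass and $\tau_t$ the mass of the true label. Then $\tau_0=\mu_0$ and $\tau_R=0$.

Average (8.1) over $\xi,u,s,u'$, with $a=f_{t-1}(\gamma(s))$. For fixed $\xi$ and $s$, the point $\gamma(s)$ is uniform. A label other than the true one agrees with it on at most a $10\ell/(q-2)\le1/(R+1)$ fraction of the values $s$. We obtain $\tau_{t-1}+\frac R{R+1}(\mu_t-\tau_t)\le1$, that is,

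$$1-\tau_t\le(1-\mu_t)+(1+1/R)(1-\tau_{t-1}).$$

Unrolling this recursion gives $1\le e\sum_t(1-\mu_t)$. Thus $\mathsf{OPT}\le(R+1-1/e)\,q^{6\ell}$, and $\varepsilon=1/(6(R+1))$ separates the two cases. □

**Corollary 8.2.** *Suppose that, for some $c\in(0,1)$, the value of a $0/1$ packing LP can be $(1\pm\varepsilon)$-estimated by randomized Boolean circuits of size $2^{\operatorname{polylog}(nm/\varepsilon)}$ and depth $\widetilde O(\varepsilon^{-1+c})$. Then for every $\eta>0$, every language in $\mathsf P$ has circuits of quasi-polynomial size and depth $O(k^\eta)$ on inputs of length $k$.*

*Proof.* Compose the solver with Theorem 8.1. Take the majority of $O(S)$ independent copies, and fix random bits that work for all inputs. This turns any circuit of size $S$ and depth $H$ into an equivalent one of size $2^{\operatorname{polylog}S}$ and depth $H^{1-c}\operatorname{polylog}S$. Start from a polynomial-size circuit and repeat a constant number of times. □

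LPs are diagonal SDPs, so the corollary also applies to positive SDP solvers. It covers parallel algorithms working on words of polylogarithmic length. Theorem 3.2, like the theorem of [1], counts arithmetic operations, and we do not analyze rounding.

# Appendix

## A Missing Proofs for Section 2

We need the error bound for the trapezoidal rule.

**Proposition A.1** ([19, Theorem 5.1]). *Let $F$ be analytic on $|\operatorname{Im}t|<a$ and tend to $0$ uniformly there as $|t|\to\infty$. Suppose $\int|F(t+\mathrm iy)|\,dt\le M$ for all $|y|<a$. Then*

$$\Big|\frac1D\sum_{j\in\mathbb Z}F(j/D)-\int F\Big|\le\frac{2M}{e^{2\pi aD}-1}.$$

*Proof of Lemma 2.2.* We take $a=1/2$. For $|y|<1/2$ we have $|\beta(t+\mathrm iy)|\le2\beta(t)$, because

$$|\cosh(\pi(t+\mathrm iy)/2)|^2=\cosh^2(\pi t/2)-\sin^2(\pi y/2).$$

*The weights.* Let $\bar\beta=\frac1D\sum_{|j|\le2LD}\beta(j/D)$, so that $p_j=\beta(j/D)/(D\bar\beta)$. Proposition A.1 gives $\bar\beta\le1+\delta$. Since $\beta$ decreases on $[0,\infty)$, we also have $\bar\beta\ge\tanh(\pi L)-\beta(0)/D\ge\beta(0)$. Hence $\beta(2L)/(2D)\le p_j\le1/D$.

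*Discretizing (2.1).* Let $\tau=\operatorname{Tr}e^\Psi$, and let $h$ be as in Lemma 2.1. Bounding each factor in spectral norm gives $|h(\zeta)|\le me^{2D}$ for $0\le\operatorname{Re}\zeta\le2$. To suppress the tails, put

$$f(\zeta)=h(\zeta)e^{-\delta\sin\zeta}.$$

Since $\operatorname{Re}\sin(x+\mathrm it)=\sin x\cosh t$, we have $|f|\le|h|$ on that strip. Also $f(0)=\tau$ and $f'(0)=-\delta\tau$. So (2.1) gives

$$\int\beta(t)\operatorname{Re}f(1+\mathrm it)\,dt\ge(1-\delta)\tau.$$

By Proposition A.1, replacing this integral by its trapezoidal sum costs at most $4me^{2D}/(e^{\pi D}-1)\le5m\delta$. For $|t|>2L$ we have $|f(1+\mathrm it)|\le m\exp(2D-0.4e^L)\le m\delta$, so dropping those nodes costs at most $2m\delta$. Using $\bar\beta\le1+\delta$, we conclude that

$$\sum_jp_j|h(\zeta_j)|\ge(1-2\delta)\tau-7m\delta.\tag{A.1}$$

*The matrix $G$.* Write $Z_j=Z(\zeta_j)$, and choose $|c_j|=1$ with $\bar c_jh(\zeta_j)=|h(\zeta_j)|$. Set

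$$W_j=Z_j-c_je^{\zeta_j\Psi/2},\qquad G_j=W_jW_j^*+Y_j-Z_jZ_j^*\succeq0,\qquad G=\sum_jp_jG_j.$$

Expanding $\|W_j\|_F^2$ gives $\operatorname{Tr}G_j=\operatorname{Tr}Y_j-2|h(\zeta_j)|+\tau$. So $\operatorname{Tr}G\le\Gamma$ by (A.1).

Finally, $Z_jZ_j^*\preceq2e^\Psi+2W_jW_j^*$, and hence $Y_j\preceq2e^\Psi+2G_j$. Multiply by $p_j$, and use $p_j\le1/D$ and $p_jG_j\preceq G$. □

## B Missing Proofs for Section 5

### B.1 The Elementary Facts

*Proof of Fact 5.4.* (a) We have $\sqrt{a_i}=\|A_i^{1/2}U\|_F$, and likewise for $c_i$. By the triangle inequality,

$$d(a,c)^2\le\sum_iz_i\|A_i^{1/2}(U-W)\|_F^2\le K\|U-W\|_F^2.$$

(b) For any $W$ with $\|W\|_F=1$, Cauchy–Schwarz gives

$$|\operatorname{Tr}(W^*\mathcal A(y)U)|\le\sum_i|y_i|\,\|A_i^{1/2}W\|_F\|A_i^{1/2}U\|_F\le\sqrt K\Big(\sum_i\frac{y_i^2}{z_i}\|A_i^{1/2}U\|_F^2\Big)^{1/2}.$$

(c) Put $x=\sqrt{\alpha a}$ and $y=\sqrt{\alpha c}$. The claim becomes $x|e^{-x^2}-e^{-y^2}|\le2|x-y|$. If $y\le x/2$, the left side is at most $x\le2|x-y|$. Otherwise it equals $2x\xi e^{-\xi^2}|x-y|$ for some $\xi\ge x/2$, and $2x\xi e^{-\xi^2}\le4\xi^2e^{-\xi^2}<2$.

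(d) The variable is a nonnegative combination of independent exponential variables of mean one. The coefficients are the eigenvalues of $\Sigma^{1/2}A_i\Sigma^{1/2}$. □

### B.2 The Repair Lemma

*Proof of Lemma 5.3.* Write $B=B(z^+)$ and $b_i=A_i\bullet B$. The function $\operatorname{Tr}B(\cdot)$ is convex, with gradient $b$ at $z^+$. Since $z\ge(1-\alpha)z^+$,

$$\operatorname{Tr}B-\operatorname{Tr}B(z)\le\langle b,z^+-z\rangle\le\alpha\langle b,z^+\rangle.\tag{B.1}$$

Let $\hat b_i=u^*A_iu$, $\ \xi_i=\min\{\hat b_i,1\}$, and $y=z^+-z'$. Then $8\alpha\xi_iz_i^+\le y_i\le16\alpha z_i^+$, so $0\preceq\mathcal A(y)\preceq I$. The Golden–Thompson inequality and the bound $e^{-t}\le1-t/2$ on $[0,1]$ give $\operatorname{Tr}B(z')\le\operatorname{Tr}B-\frac12\langle b,y\rangle$. Thus

$$\mathbb 1^Tz'+\operatorname{Tr}B(z')\le\mathbb 1^Tz^++\operatorname{Tr}B-4\alpha\sum_iz_i^+(1+b_i)\xi_i.$$

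By Cauchy–Schwarz and Fact 5.4(d),

$$\mathbf E\,\xi_i\ge\mathbf E\frac{\hat b_i}{1+\hat b_i}\ge\frac{b_i^2}{\mathbf E[\hat b_i(1+\hat b_i)]}\ge\frac{b_i}{1+2b_i}.$$

So the subtracted term has expectation at least $2\alpha\langle b,z^+\rangle$. Half of this cancels (B.1).

For the other half, let $\lambda$ range over the eigenvalues of $\mathcal A(z^+)$. Then

$$16\operatorname{Tr}B-\langle b,z^+\rangle=\sum_\lambda(16-\lambda)e^{\lambda-L}\le me^{15-L}.$$

Since $\mathbf E\|u\|^2=\operatorname{Tr}B$, the lemma follows. □
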